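# Exact Line Searching for Value Functions of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many function evaluations are needed to minimize exactly the value function of an unknown linear program with arbitrary real data. Let the program have at most $n$ variables, $n$ constraints and $N$ nonzero coefficients, with $n\le N\le n^2$, and let its right-hand side depend affinely on one parameter. The value function can have exponentially many pieces. We show that $O(Nn)$ exact function values nevertheless suffice to find and certify a minimizer on a bounded interval, if the function is finite and can be evaluated on a neighborhood of that interval. We also show that $\Omega(Nn)$ evaluations are necessary, even for randomized methods that receive derivatives. A polynomial upper bound holds for any number of parameters, and for all convex piecewise-linear functions computed by short arithmetic programs with hidden real constants. Only evaluations are counted; the computation between them is not claimed to be polynomial.

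**Keywords:** convex optimization, line search, parametric linear programming, oracle complexity, extended formulations.

## 1 Introduction

Many convex functions that are expensive to evaluate are value functions: a few design variables are fixed, and a solver returns the optimal cost of the remaining problem. If that problem is a linear program, the function is piecewise linear, and one may hope to find its minimum exactly.

Den Boef and den Hertog [3] designed line search methods for such a situation. Their triangle section method halves the gap between the upper and the lower bound on the optimal value every two evaluations; see also Orseau and Hutter [19]. They add a rule for terminating at the exact minimum of a piecewise-linear function, apply it to the value function of a linear program, and ask about multivariate functions. They do not bound the number of evaluations until exact termination.

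Such a bound is not easy to obtain. Methods that discover the pieces one at a time [6] have bounds in terms of the number of pieces, which can be exponential in the size of the program [17]. The general results on exact optimization with oracles involve the bit size of the data or of the solution [7, 10], or a condition number [5]. Bounds free of such quantities are known for the related root-finding problem when the pieces come from 0/1 vectors [4, 21]. Parametric search [16] also gives such bounds, but it has to run the evaluation algorithm symbolically. To our knowledge, no polynomial bound in the dimensions alone was known for a black-box linear program with real data, even with one parameter.

In this paper we prove such a bound, and for line searching we determine its exact order. For programs with $n$ variables, $n$ constraints and $N$ nonzero coefficients, $n\le N\le n^2$, the worst-case number of evaluations is $\Theta(Nn)$. This is $\Theta(n^3)$ for dense programs and $\Theta(n^2)$ for programs with $N=\Theta(n)$. For $d$ parameters ranging over a polytope with $m$ inequalities, $O(d^3N(n+\log m))$ evaluations suffice. We assume exact values, a bounded search region, and permission to evaluate slightly outside that region. As is usual in oracle complexity [18], the work between evaluations is free.

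The upper bound builds on three known ideas. An unexpected value lowers the dimension of the set of possible data, as in the identification of a single analytic or polynomial formula [9, 23]. Competing hypotheses can be weighted [15], and finite sets can be searched by cutting at a centerpoint [1]. The difficulty here is that exponentially many pieces may say nothing new about the data, while the piece that does is arbitrarily short. Convexity makes it possible to find that piece, and we show that unimodality does not.

The lower bound nests small valleys inside larger ones, as in [18]. To fit them into a small linear program we use reflections [2, 11] and the idea of Shitov [22] that parts of a polygon at very different scales can share their inequalities; see also [13].

In Section 2 we show how convexity identifies a linear piece. Section 3 gives the evaluation strategy and its performance guarantee. In Section 4 we apply it to linear programs and to arithmetic programs. Section 5 contains the matching lower bound, and Section 6 our conclusions.

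## 2 Piece identification using convexity

Let $X\subset\mathbb R^d$ be a nonempty polytope given by $m$ inequalities, let $U\supset X$ be an open convex set, and let $f:U\to\mathbb R$ be convex. A method knows $X$ and $U$. It chooses points of $U$ one after another, receives the exact values of $f$, and must return a minimizer of $f$ on $X$.

We first give an example in which halving the gap does not lead to early termination. Let $\tau=(\sqrt3-1)/2$, so that $2\tau(1+\tau)=1$. For $H=2^h$ consider
$$f(x)=\max\Big\{\tau^Hx,\ \max_{0\le r<H}\big((1+\tau)\tau^r|x|-\tau^{2r+1}\big)\Big\}.$$
By Lemma 5 in Appendix A, applied to the vector $(\tau,(1+\tau)\sigma/2,y)$ with $\sigma\ge|x|$, this is the value function of a linear program with $O(h)$ nonzero coefficients. It agrees with $x^2$ at $0$ and at $\pm\tau^i$ for $0\le i\le H$, and it is negative just left of $0$.

Start the triangle section method of [3] from the points $0,\pm\tau,\pm1$. Suppose the two nearest evaluated points on one side of $0$ are at distances $\tau^i$ and $\tau^{i-1}$. Then the interval of uncertainty ends at distance $\tau^i/(1+\tau)$, and the next point on that side is at half this distance, which is $\tau^{i+1}$. So the first $2^h-1$ new evaluations all lie on the parabola. No three points are collinear, the termination rule is never invoked, and the best point remains the non-optimal point $0$.

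Our strategy will instead work with a finite list of predicted pieces. The following lemma shows that a few evaluations either confirm a predicted piece or contradict the whole list, however long the list is.

**Lemma 1.** *Let $x_0\in U$ and let $\mathcal L$ be a finite set of affine functions. With $2d+4$ evaluations one can find either*

(a) *an evaluated point $x$ with $f(x)\ne\ell(x)$ for all $\ell\in\mathcal L$, or*

(b) *a function $\ell\in\mathcal L$ and a $d$-dimensional simplex $S\subset U$ such that $f=\ell$ on $S$, $f\ge\ell$ on $U$, and $f(x_0)=\ell(x_0)$.*

*Proof.* Evaluate $f$ at $x_0$ and at the vertices of a simplex in $U$ that contains a ball $B(x_0,2r)$. Let $H$ be the largest of these values minus $f(x_0)$. On the ball we have $f(x)\le f(x_0)+H$, and hence also $f(x)\ge2f(x_0)-f(2x_0-x)\ge f(x_0)-H$. By convexity, $f$ is therefore Lipschitz on $B(x_0,r)$ with the known constant $\Lambda=2H/r$.

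Choose $x_1$ in the interior of $B(x_0,r)$ such that the members of $\mathcal L$ have distinct values at $x_1$. Take it so close to $x_0$ that
$$|\ell(x_1)-f(x_0)|>\Lambda\|x_1-x_0\|\quad\text{for all }\ell\in\mathcal L\text{ with }\ell(x_0)\neq f(x_0).$$
Next choose a simplex $S\subset B(x_0,r)$ with $x_1$ in its interior, so small that every vertex $v$ satisfies
$$|\ell(x_1)-\ell'(v)|>\Lambda\|x_1-v\|\quad\text{for all distinct }\ell,\ell'\in\mathcal L .$$
Evaluate $f$ at $x_1$ and at the vertices of $S$.

If (a) does not occur, then $f(x_1)=\ell(x_1)$ for some $\ell\in\mathcal L$. The two inequalities force $f(x_0)=\ell(x_0)$ and $f(v)=\ell(v)$ for every vertex $v$. The convex function $f-\ell$ is thus nonpositive on $S$ and zero at an interior point, so it vanishes on $S$. Then $x_1$ is a local, and hence global, minimizer of $f-\ell$. □

## 3 Function evaluation strategy

In Section 3.1 we explain where the predicted pieces come from and what is gained when a prediction fails. In Section 3.2 we choose the evaluation points so that a successful prediction gives progress as well.

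### 3.1 Parameter set reduction

A *description* consists of $F$ formulas
$$\ell_j(\theta;x)=\frac{a_j(\theta)^Tx+b_j(\theta)}{q_j(\theta)},\qquad j=1,\dots,F,$$
together with $R$ linear subspaces of the space of real parameter vectors $\theta$, each of dimension at most $k$. Here $q_j$, $b_j$ and the entries of $a_j$ are real polynomials of degree at most $D$, with $D\ge1$. The subspaces allow for an unknown sparsity pattern; with $R=1$ there are simply $k$ unknown numbers.

We say that $f$ *fits* the description if there is a vector $\theta^*$ in one of the subspaces with the following property: for every $x\in U$ there is a $j$ with $q_j(\theta^*)\ne0$ and $f(x)=\ell_j(\theta^*;x)$. The method knows the description. It does not know $\theta^*$, or which formula applies where.

A *guess* is an irreducible algebraic variety $V$ in the complex parameter space. Let $J_V$ be the set of $j$ for which $q_j$ does not vanish identically on $V$. A guess with $J_V=\emptyset$ cannot contain $\theta^*$ and is always discarded. Otherwise, as $V$ is irreducible, we can fix $\theta_V\in V$ with $q_j(\theta_V)\ne0$ for all $j\in J_V$. The *predicted pieces* of $V$ are the real affine functions
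$$L_V=\{\operatorname{Re}\ell_j(\theta_V;\cdot):j\in J_V\}.$$
A point $x$ *refutes* $V$ if $f(x)\ne\ell(x)$ for all $\ell\in L_V$.

We put
$$Q=(F+m)^{d+1},\qquad \Gamma=2(d+1)FDQ,\tag{1}$$
and give each guess the *mass* $\mu(V)=\deg(V)\,\Gamma^{\dim V}\ge1$.

We use the following standard form of Bézout's inequality [8]. Let $P$ be a polynomial of degree at most $D$ that does not vanish identically on an irreducible variety $V$. Then the irreducible components of $V\cap\{P=0\}$, if any, have dimension $\dim V-1$, and their degrees sum to at most $D\deg V$.

**Lemma 2.** *If $x$ refutes $V$ and $f(x)$ is known, then $V$ can be replaced by finitely many guesses of smaller dimension, with total mass at most $\mu(V)/(2(d+1)Q)$. If $f$ fits the description and $\theta^*\in V$, then one of them contains $\theta^*$.*

*Proof.* For $j\in J_V$ let $P_j(\theta)=q_j(\theta)f(x)-a_j(\theta)^Tx-b_j(\theta)$. If $P_j(\theta_V)$ were zero, then $f(x)$ would equal $\ell_j(\theta_V;x)$, and therefore also its real part. So $P_j(\theta_V)\neq0$.

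Replace $V$ by the components of the sets $V\cap\{P_j=0\}$, $j\in J_V$. Their total mass is at most $FD\mu(V)/\Gamma$, which is the stated bound. If $\theta^*\in V$, the formula that gives $f(x)$ has an index $j\in J_V$, and $P_j(\theta^*)=0$. □

We call this replacement *splitting* $V$.

### 3.2 Function domain reduction

For a guess $V$, consider in $\mathbb R^{d+1}$ the hyperplanes $y=\ell(x)$, $\ell\in L_V$, and the $m$ vertical hyperplanes given by the inequalities of $X$. A point $x\in X$ is a *candidate* of $V$ if some $(x,y)$ is the only common point of $d+1$ of these hyperplanes. A guess has at most $Q$ candidates. For nonempty $\mathcal G\subseteq L_V$, the minimum of $y$ over the polyhedron $\{x\in X,\ y\ge\ell(x)\text{ for }\ell\in\mathcal G\}$ is attained at a vertex. Hence
$$\max_{\ell\in\mathcal G}\ell\ \text{ attains its minimum over $X$ at a candidate of }V.\tag{2}$$

The strategy keeps a list of guesses, a set $\mathcal G$ of pieces confirmed by Lemma 1(b), and the lowest value $\bar f$ found in $X$. A point $x\in X$ is *live* if $\ell(x)<\bar f$ for all $\ell\in\mathcal G$. Only live points can improve on $\bar f$. A value of $f$ is *known* at every evaluated point and on every simplex returned by Lemma 1(b).

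By the centerpoint theorem [20], every finite weighted set in $\mathbb R^d$ has a point in its convex hull such that each closed half-space containing that point carries at least a fraction $1/(d+1)$ of the weight. For $d=1$ this is a weighted median.

**Weighted section strategy.** Start with the $R$ complexified subspaces as guesses, $\mathcal G=\emptyset$ and $\bar f=\infty$. Repeat the following round while a guess remains.

1. For each guess $V$, put weight $\mu(V)$ on each of its live candidates. Let $x_0\in X$ be a centerpoint of all these weights.
2. Apply Lemma 1 to $x_0$ and $\mathcal L=\bigcup_VL_V$. Update $\bar f$, and in case (b) add $\ell$ to $\mathcal G$.
3. If no point of $X$ is live, return the best evaluated point of $X$.
4. As long as some guess is refuted by a point with a known value, split it.

Step 4 uses no evaluations. It is finite because splitting lowers the dimension.

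**Theorem 1.** *For every convex $f:U\to\mathbb R$, the weighted section strategy ends after at most*
$$(2d+4)\Big(1+2(d+1)\big(\ln R+(k+1)\ln\Gamma\big)\Big)$$
*evaluations, with $\Gamma$ as in (1). A returned point minimizes $f$ on $X$. If $f$ fits the description, a point is returned.*

*Proof.* All members of $\mathcal G$ are lower bounds for $f$. So if no point is live, then $f\ge\bar f$ on $X$. If $f$ fits the description, then by Lemma 2 some guess always contains $\theta^*$, and the strategy can only end in step 3.

It remains to count the rounds. Let $\nu(V)$ be the number of live candidates of $V$. We claim that $\nu(V)\ge1$ for every guess at the start of every round. If $\mathcal G=\emptyset$, all candidates are live, and one exists by (2).

Otherwise we have $\mathcal G\subseteq L_V$. Indeed, a function $\ell\in\mathcal G\setminus L_V$ differs from all members of $L_V$ at some point of its simplex, so $V$ would have been split in step 4. Since the strategy did not stop, the minimum of $\max_{\ell\in\mathcal G}\ell$ over $X$ is below $\bar f$. By (2) it is attained at a candidate of $V$, which is then live. This proves the claim.

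Let $\Phi=\sum_V\mu(V)\nu(V)$ at the start of a round. By the claim,
$$1\le\sum_V\mu(V)\le\Phi .$$
At the end of the round we distinguish two kinds of guesses.

1. *Guesses that were not split.* In case (a) of Lemma 1 there are none. In case (b), every point of the set $\{x:\ell(x)\ge\ell(x_0)\}$ has $\ell(x)\ge f(x_0)\ge\bar f$ and is no longer live. This set is a closed half-space containing $x_0$, or the whole space. No point ever becomes live again, so these guesses contribute at most $(1-\frac1{d+1})\Phi$.
2. *Guesses created in step 4.* Repeated splitting only lowers the total mass. By Lemma 2 their total mass is therefore at most $\Phi/(2(d+1)Q)$. Each has at most $Q$ candidates, so they contribute at most $\Phi/(2(d+1))$.

Thus each round multiplies $\Phi$ by at most $1-\frac1{2(d+1)}$. Initially $\Phi\le RQ\Gamma^k\le R\Gamma^{k+1}$. If round $t$ is started, then
$$1\le R\,\Gamma^{k+1}e^{-(t-1)/(2(d+1))}.$$
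As a round takes $2d+4$ evaluations, the bound follows. □

The optimality of the returned point follows from the observed values and convexity alone. In the terminology of [3], the range of uncertainty has become zero. The description serves only to choose the points.

## 4 Application

Our main application is the value function
$$f(x)=\min_z\{c^Tz:\ Az\ge b+Bx\}.\tag{3}$$
We say that (3) has *size* $(n,N)$ if $A$ has at most $n$ rows and $n$ columns, and $A,b,c,B$ together have at most $N$ nonzero entries. The cost function of the bus and buffer problem in [3] is of the form (3), with the transportation capacity as parameter.

**Corollary 1.** *Let $f$ be a value function of known size $(n,N)$ that is finite on $U$. Its coefficients, and the positions of the nonzero ones, are unknown. Then an exact minimizer on $X$ can be found deterministically with $O(d^3N(n+\log m))$ evaluations. For line searching, $O(Nn)$ evaluations suffice.*

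*Proof.* Pad $A$ with zeros to an $n\times n$ matrix and let $\theta=(A,b,c,B)$. Then $\theta$ lies in one of $R\le(n^2+(d+2)n)^N$ coordinate subspaces of dimension at most $N$.

By duality, $f(x)=\max\{u^T(b+Bx):A^Tu=c,\ u\ge0\}$. The maximum is attained at a vector $u$ whose support $I$ indexes linearly independent rows of $A$. Choose columns $J$ such that the square submatrix $A_{IJ}$ is nonsingular. Then
$$f(x)=\frac{c_J^T\operatorname{adj}(A_{IJ})\,(b_I+B_Ix)}{\det A_{IJ}},$$
where $I=\emptyset$ gives the formula $0$. So $f$ fits a description with $F\le4^n$, $D=n+1$ and $k=N$. Since $\ln\Gamma=O(d(n+\log m))$, the result follows from Theorem 1. □

If the size is unknown, one can try $n=N=1,2,4,\dots$ until a point is returned. By Theorem 1 a wrong size never produces a wrong answer. The total is then $O(d^3N(N+\log m))$ evaluations.

Theorem 1 does not require a linear program behind $f$. It is enough that each value can be computed with few arithmetic operations, whatever tests are used to select them.

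**Corollary 2.** *Let $f$ be convex and piecewise linear on $U$, and let $k$ and $T$ be given. Suppose there is an unknown $\theta^*\in\mathbb R^k$ such that each value $f(x)$ can be computed from $1$, $\theta^*$ and $x$ by at most $T$ operations $+,-,\times,\div$. The sequence of operations may depend on $x$ arbitrarily. Then an exact minimizer on $X$ can be found with a number of evaluations polynomial in $d$, $k$, $T$ and $\log m$.*

*Proof.* After padding to length $T$, there are at most $(4(T+k+d+1)^2)^T$ sequences. Each computes a quotient $P/W$ of polynomials in $(\theta,x)$ of degree at most $2^T$, with $W\neq0$ whenever no division by zero occurs.

Let $\ell$ be a piece of $f$, so that $f=\ell$ on an open set. One of the sequences is used on a subset of this set that is not contained in any algebraic hypersurface. For that sequence, $P(\theta^*,\cdot)=\ell\,W(\theta^*,\cdot)$ identically and $W(\theta^*,\cdot)\not\equiv0$. Hence $W(\theta^*,\xi)\ne0$ for some $\xi\in\{0,\dots,2^T\}^d$, and $\ell$ is the first-order Taylor polynomial of $P/W$ at $\xi$:
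$$\ell(x)=\frac{PW+(W\nabla_xP-P\nabla_xW)^T(x-\xi)}{W^2},$$
with $P$, $W$ and their gradients taken at $(\theta^*,\xi)$.

Taking all sequences and all $\xi$ gives a description with $R=1$, $D\le2^{T+1}$ and $\log F=O(T(d+\log(T+k+1)))$. Now apply Theorem 1. □

## 5 Worst-case instances

We now show that the bound $O(Nn)$ cannot be improved. In Section 5.1 we construct functions that contain many search problems, one inside the other. In Section 5.2 we derive the lower bound, and in Section 5.3 we show that the assumptions of Theorem 1 are needed.

### 5.1 Nested functions

A *valley* is a convex function $g:\mathbb R\to\mathbb R$ with finitely many linear pieces, $g(0)=0$, all slopes in $[-2,2]$, all breakpoints in $(0,1)$, and a unique minimizer. Its *corners* are the points of its graph at the breakpoints. The lowest corner is its *bottom*.

Fix an integer $h\ge1$, and put $t_r=4^{-r}$ and $\eta=4^{-2^h}$. For $0\le j<2^h$ define the *elementary valley*
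$$\varphi_j(s)=\max\Big\{-\eta s,\ \max_{0\le r\le j}(2t_rs-t_r^2)\Big\}\tag{4}$$
and its *window* $W_j=[t_j/3,t_j]$. The windows are disjoint. From $2ts-t^2=s^2-(s-t)^2$ and $\eta<t_j$ we obtain the following properties.

(i) The minimizer $t_j^2/(2t_j+\eta)$ lies in the interior of $W_j$.

(ii) Left of $W_j$ we have $\varphi_j(s)=-\eta s$. Right of $W_j$ we have $\varphi_j(s)=\max_{0\le r<2^h}(2t_rs-t_r^2)$. Neither expression depends on $j$.

(iii) The corners other than the bottom are $((t_r+t_{r+1})/2,\ t_rt_{r+1})$ for $0\le r<j$.

Let $g_1,\dots,g_k$ be valleys with bottoms $(c_i,e_i)$, and let $\delta>0$. We define $k$ coordinate systems in the plane by $(s_1,v_1)=(x,y)$ and
$$s_i=c_i+\delta^2s_{i+1},\qquad v_i=e_i+\delta+\delta^4v_{i+1}.\tag{5}$$
*Stage* $i$ is the function $G_i(x)$ whose graph is $v_i=g_i(s_i)$. The *nest* of $g_1,\dots,g_k$ is $\max_iG_i$. In estimates involving $\delta$ the valleys are fixed, and the constants may depend on them.

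**Lemma 3.** *For sufficiently small $\delta$ the nest is a valley, and the following holds.*

(a) *For each $i$, the minimizer of the nest satisfies $s_i=c_i+O(\delta)$, and so does every point where a later stage exceeds $G_i$.*

(b) *The corners of the nest are of three kinds:*

- *the corners of the stages other than their bottoms, called* ordinary *corners;*
- *the bottom of stage $k$;*
- *for each $i<k$, two* junctions, *which lie on the graphs of both $G_i$ and $G_{i+1}$ and satisfy $s_i=c_i+O(\delta)$ and $|s_{i+1}|>1$.*

*Proof.* We use induction on $k$; the case $k=1$ is trivial. Let $g$ be the nest of $g_2,\dots,g_k$. The whole nest is $\max\{g_1,\psi\}$, where
$$\psi(s)=e_1+\delta+\delta^4g\big((s-c_1)/\delta^2\big).$$
As $g$ is a valley, $\psi(c_1)=e_1+\delta$ and $\psi$ has Lipschitz constant $2\delta^2$.

No slope of $g_1$ is zero. So for small $\delta$ the function $g_1-\psi$ decreases left of $c_1$ and increases right of $c_1$, with absolute slopes between a constant $\gamma>0$ and $3$. It equals $-\delta$ at $c_1$. Hence $\psi>g_1$ exactly on an interval around $c_1$ whose ends are at distance between $\delta/3$ and $\delta/\gamma$ from $c_1$.

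For small $\delta$ the closure of this interval lies in $(0,1)$ and contains no other breakpoint of $g_1$. The interval contains all points with $|s_2|\le1$, and thus all breakpoints of $\psi$ and its minimizer. At its two ends $|s_2|>1$, and there $g=g_2$ by induction. All statements follow. □

We apply this construction twice. First we nest $k_1$ elementary valleys, using one sufficiently small $\delta_1$ for all choices of their indices. Then we nest $k_2$ of the resulting valleys, using one sufficiently small $\delta_2$, chosen after $\delta_1$. This gives a family $\mathcal F(h,k_1,k_2)$ of functions, indexed by $k_1k_2$ numbers from $\{0,\dots,2^h-1\}$.

Formulating each elementary valley separately would take on the order of $hk_1k_2$ constraints. The next lemma replaces this product by a sum. It is proved in Appendix A.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for sufficiently small $\delta_1$ and then $\delta_2$, every function in $\mathcal F(h,k_1,k_2)$ agrees on $[-1,2]$ with a value function (3) of size*
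$$\big(C_0(h+k_1+k_2),\ C_0(h+k_1k_2)\big).$$

### 5.2 Lower bound

We now show that the indices have to be found one after another, each by a binary search.

**Theorem 2.** *There are constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n\le N\le n^2$, $X=[0,1]$ and $U=(-1,2)$. Suppose a randomized method makes at most $T$ evaluations and, for every value function of size $(n,N)$ that is finite on $U$, returns a minimizer on $X$ with probability at least $1/2$. Then $T\ge\gamma Nn$. This remains true if each evaluation also gives both one-sided derivatives.*

*Proof.* Consider $\mathcal F(h,k_1,k_2)$ and put $k=k_1k_2$. A member $f$ is the maximum of $k$ rescaled elementary valleys. Number them $G_1,\dots,G_k$ in the order of nesting, with indices $j_1,\dots,j_k$. The coordinate system $(s_i,v_i)$ of $G_i$ depends only on $j_1,\dots,j_{i-1}$.

By (i) and Lemma 3(a), the minimizer of each first-level nest lies in the interior of all its windows. Outside the window of a stage, the later stages of the same nest do not exceed that stage. For small $\delta_2$, Lemma 3(a) confines the effect of all later nests to the intersection of these windows. We conclude the following.

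- The unique minimizer of $f$ satisfies $s_i\in W_{j_i}$ for all $i$. As the windows are disjoint, it determines $j_1$, then $j_2$, and so on. So the $2^{hk}$ functions have distinct minimizers.
- Wherever $s_i\notin W_{j_i}$, we have $f=\max\{G_1,\dots,G_i\}$.

We answer an evaluation at $x$ as follows. Let $j_i$ be the first index not yet revealed. We announce whether $s_i(x)$ is left of, inside, or right of $W_{j_i}$. The answer "inside" reveals $j_i$, and we then repeat with $i+1$ and the same $x$, unless all indices are known. By (ii), either of the other answers determines $f$ near $x$, including its derivatives.

So $T$ evaluations are simulated by at most $T+k$ three-way answers. A deterministic method therefore has at most $3^{T+k}$ different outputs on the family, and it succeeds on at most that many members. Averaging over the random choices of the method gives $3^{T+k}\ge2^{hk-1}$. For $h\ge8$ this implies $T\ge hk/4$.

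Finally, take $h=k_1=\lfloor n/(3C_0)\rfloor$ and $k_2=\min\{h,\lfloor N/n\rfloor\}$. Then $C_0(h+k_1+k_2)\le n$ and $C_0(h+k_1k_2)\le2C_0hk_2\le N$. By Lemma 4 all members are value functions of size $(n,N)$ on $U$. Since $n\le N\le n^2$, we have $hk=h^2k_2=\Omega(Nn)$. □

Together with Corollary 1 this gives our main result.

**Corollary 3.** *Let $n\le N\le n^2$, $X=[0,1]$ and $U=(-1,2)$. For value functions of size $(n,N)$ that are finite on $U$, the worst-case number of evaluations needed for exact line searching is $\Theta(Nn)$ as $n\to\infty$, for both deterministic and randomized methods.*

The general bound of Theorem 1 is also sharp for $d=R=D=1$ and large $F\ge k^2$. Indeed, $\mathcal F(h,k_1,1)$ fits a description with $F=k_1(2^h+1)$ formulas of degree one, whose $k=2k_1$ unknowns are the origins of the coordinate systems. The proof above shows that this family needs $\Omega(hk_1)$ evaluations.

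### 5.3 Necessity of the assumptions

In each of the following cases there are at most three pieces and two unknown numbers. Yet no deterministic method finds an exact minimizer within a bounded number of evaluations.

1. *Unimodal instead of convex.* Let $f(x)=-x$ for $x\le\theta_1$ and $f(x)=x+1$ for $x\ge\theta_2$, with $f$ linear in between and $0<\theta_1<\theta_2<1$. An adversary can always keep an open interval without evaluations that may contain both $\theta_1$ and $\theta_2$.
2. *No evaluations outside $X$.* Let $f(x)=\max\{x,1-x/\theta\}$ on $[0,1]$. Finitely many answers $f(0)=1$ and $f(x)=x$ for $x>0$ are consistent with all small $\theta>0$.
3. *Unbounded $X$.* Let $f(x)=\max\{-x,x-\theta\}$ on $\mathbb R$. Finitely many answers $f(x)=-x$ are consistent with all large $\theta$.
4. *A quadratic piece.* In (4), take the inner maximum over all real $t\ge t_j$. The pieces are then $-\eta s$, $2t_js-t_j^2$ and $s^2$, with unknowns $\eta$ and $t_j$. As above, $T$ evaluations distinguish at most $3^T$ of the $2^h$ minimizers, and $h$ is arbitrary.

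## 6 Conclusion

We have shown that the value function of an unknown linear program with real data can be minimized exactly with polynomially many evaluations, over any polytope near which it is finite and can be evaluated. For line searching the number is $\Theta(Nn)$. For unimodal functions, the setting of Fibonacci and golden section search [12], no bound exists even with three linear pieces. So for exact termination, convexity makes the difference between an unbounded and a polynomial number of evaluations.

Two questions remain. The weighted section strategy may keep exponentially many guesses, like the halving algorithm in learning theory [14], and it relies on exact arithmetic. We do not know whether polynomially many evaluations can be combined with polynomial work between them. Also, our lower bound is for one variable, and we do not know the correct dependence on $d$.

## References

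[1] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27, 2017.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[3] E. den Boef and D. den Hertog. *Efficient Line Searching for Convex Functions*. CentER Discussion Paper 2004-52, Tilburg University, 2004.

[4] D. Dadush, Z.K. Koh, B. Natura, and L.A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[5] D. Dadush, L.A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.

[6] M.J. Eisner and D.G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23, 1976.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

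[8] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

[9] B. Huang, K. Huang, S.M. Kakade, J.D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

[10] H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70, 2022.

[11] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO*, 2011.

[12] J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the AMS*, 4:502–506, 1953.

[13] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the AMS*, 375, 2022.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

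[15] N. Littlestone and M.K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[16] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

[17] K.G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[18] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] L. Orseau and M. Hutter. Line search for convex minimization. arXiv:2307.16560.

[20] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

[21] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of FOCS*, 1992.

[22] Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.

[23] E.D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

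## A Linear programs for the nested functions

To prove Lemma 4 we first represent exponentially many tangents of a parabola by a small system. We then show that a point belonging to one stage satisfies the inequalities of all other stages with a large margin. This allows the stages to share a single copy of the system.

The first step is an instance of the reflection technique of [2, 11].

**Lemma 5.** *For $0<\tau<1$, the cone*
$$\mathcal C_h=\{(w,s,v):\ v-2\tau^rs+\tau^{2r}w\ge0\ \text{ for }0\le r<2^h\}$$
*is the projection of a homogeneous linear system with $O(h+1)$ variables, constraints and nonzero coefficients.*

*Proof.* The cone $\mathcal C_0$ has one inequality. Write inequality $r$ as $\tau^rw+\tau^{-r}v\ge2s$, and let $\rho=\tau^{2^{h+1}-1}$. Replacing $r$ by $2^{h+1}-1-r$ shows that $(w,s,v)\in\mathcal C_{h+1}$ if and only if both $(w,s,v)$ and $(v/\rho,s,\rho w)$ lie in $\mathcal C_h$.

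Both points lie on the line $\{(w',s,v'):\rho w'+v'=\rho w+v\}$. Along this line $\tau^rw'+\tau^{-r}v'$ increases with $w'$, because $\tau^r>\rho\tau^{-r}$ for $r<2^h$. Hence $(w,s,v)\in\mathcal C_{h+1}$ if and only if there are $w',v'$ with
$$w'\le w,\qquad\rho w'\le v,\qquad\rho w'+v'=\rho w+v,\qquad(w',s,v')\in\mathcal C_h .$$
The result follows by induction. □

From now on $\tau=1/4$. For a valley $g$ define the convex cone
$$E(g)=\{(w,s,v):\ v\ge\alpha s+\beta w\ \text{ for every piece }\alpha s+\beta\text{ of }g\}.$$
Every piece has $|\alpha|\le2$. It meets the graph above a point of $(0,1)$, so also $|\beta|\le4$. Therefore $E(g)$ contains the cone $K_0=\{v\ge4|w|+2|s|\}$, which has four generators.

For a nest of $g_1,\dots,g_k$ and a point $p$ in the plane, put
$$\pi_i(p)=\delta^{2i}\big(1,s_i(p),v_i(p)\big),\qquad K_i=K_0+\mathbb R_+(1,c_i,e_i)\subseteq E(g_i).$$
The maps $\pi_i$ are affine. A point $p$ lies in the epigraph of the nest if and only if $\pi_i(p)\in E(g_i)$ for all $i$.

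**Lemma 6.** *Fix the valleys and constants $C,\kappa>0$, and let $\delta$ be sufficiently small. Then $\pi_i(p)-\delta^{2l}\xi\in K_i$ for every $\xi\in\mathbb R^3$ with $\|\xi\|\le C$, in each of the following cases:*

(a) $i<l$ *and* $|s_l(p)|,|v_l(p)|\le C$;

(b) $i>l$ *and* $v_l(p)-e_l\ge\kappa(1+|s_l(p)|)$.

*Proof.* (a) Repeated use of (5) gives
$$(s_i,v_i)=(c_i,e_i+\delta)+O(\delta^2).\tag{6}$$
After division by $\delta^{2i}$, the vector in question is therefore $(1,c_i,e_i)+(0,0,\delta)+O(\delta^2)$. The sum of the last two terms lies in $K_0$.

(b) Let $\varepsilon=\delta^{2(i-l)}\le\delta^2$, and let $o$ be the origin of coordinate system $i$. Then $s_l=s_l(o)+\varepsilon s_i$ and $v_l=v_l(o)+\varepsilon^2v_i$. Applying (6) to $o$, with the roles of $i$ and $l$ exchanged, gives $0\le s_l(o)\le1$ and $v_l(o)\le e_l+2\delta$. Hence, for small $\delta$,
$$\varepsilon|s_i|\le1+|s_l|,\qquad\varepsilon v_i\ge\frac{\kappa(1+|s_l|)}{2\delta^2}.$$
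After division by $\delta^{2l}$, the vector in question is $\varepsilon(1,s_i,v_i)-\xi$. By these bounds it lies in $K_0$ for small $\delta$, uniformly in $p$. □

For fixed valleys we can choose one $\kappa>0$ such that the inequality in (b) holds whenever $(s_l,v_l)$ is

- a point of $\{0,1\}^2$, because $e_l<0$;
- a corner of $g_l$ other than its bottom, because the minimizer is unique;
- a point of the graph of $g_l$ with $|s_l|\ge1$, because $g_l$ grows at least linearly away from $c_l\in(0,1)$.

*Proof of Lemma 4.* We treat the two levels of nesting in turn.

**First level.** Let $g$ be a nest of $k_1$ elementary valleys $g_1,\dots,g_{k_1}$, with $\delta=\delta_1$. Let $\lambda$ have one coordinate $\lambda_{l,\sigma}$ for each $1\le l\le k_1$ and $\sigma\in\{0,1\}^2$, and $2k_1-1$ further coordinates. Write $|\lambda|$ for the sum of all coordinates, and define
$$Z(\lambda)=\sum_{l,\sigma}\delta_1^{2l}\lambda_{l,\sigma}\,(1,\sigma),\qquad \Pi=\{\lambda\ge0:\ |\lambda|=1,\ Z(\lambda)\in\mathcal C_h\}.$$
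The polytope $\Pi$ does not depend on the indices of $g$.

Let $\Psi_g$ be the following linear map to the plane. It sends unit vector $(l,\sigma)$ to the point $u_{l,\sigma}$ with $(s_l,v_l)=\sigma$. It sends the further unit vectors to the $2k_1-1$ corners of $g$ that are not ordinary. We claim that
$$\Psi_g(\Pi)\text{ contains all corners of $g$ and is contained in the epigraph of }g.\tag{7}$$

The corners that are not ordinary are images of unit vectors with $Z=0$. Consider an ordinary corner $p$ of stage $l$. By property (iii), its coordinates $(s_l,v_l)=((t_r+t_{r+1})/2,\ t_rt_{r+1})$ lie in $[0,1]^2$. So $p$ is a convex combination of the four points $u_{l,\sigma}$, and the corresponding $\lambda$ has $Z(\lambda)=\pi_l(p)$. This vector lies in $\mathcal C_h$, since for every $r'$
$$v_l-2t_{r'}s_l+t_{r'}^2=(t_{r'}-t_r)(t_{r'}-t_{r+1})\ge0 .$$

For the second part of (7), let $\lambda\in\Pi$ and fix $i$. The vector $\pi_i(u_{l,\sigma})-\delta_1^{2l}(1,\sigma)$ is zero for $l=i$, and it lies in $K_i\subseteq E(g_i)$ for $l\ne i$ by Lemma 6. Every corner $u$ of $g$ has $\pi_i(u)\in E(g_i)$. Taking the combination with weights $\lambda$ gives
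$$\pi_i(\Psi_g\lambda)-Z(\lambda)\in E(g_i).$$
Now $Z(\lambda)$ satisfies all tangent inequalities because it lies in $\mathcal C_h$. It satisfies $v\ge-\eta s$ because it is nonnegative. So $Z(\lambda)\in E(g_i)$, and therefore $\pi_i(\Psi_g\lambda)\in E(g_i)$. This proves (7).

**Second level.** Let $f$ be the nest of $k_2$ first-level nests. We now denote these by $g_1,\dots,g_{k_2}$, and let $\pi_i$ and $K_i$ refer to this nest, with $\delta=\delta_2$. We call the points of the graph of $f$ above $x=-1$ and $x=2$ its *end points*; they lie on stage 1.

Let $K_i^+$ be the cone generated by $K_i$ and the vectors $\pi_i(u)$, where $u$ runs over the junctions involving stage $i$ and, for $i=1$, the end points. It has at most nine generators and is contained in $E(g_i)$. Consider the linear program
$$\begin{array}{ll}\text{minimize}&y\\[2pt] \text{subject to}&\lambda\ge0,\quad Z(\lambda)\in\mathcal C_h,\\[2pt] &\pi_i(x,y)-\big(|\lambda|,\Psi_{g_i}\lambda\big)\in K_i^+,\qquad i=1,\dots,k_2.\end{array}\tag{8}$$

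We express membership of $\mathcal C_h$ by Lemma 5, and membership of each $K_i^+$ by three equations and at most nine nonnegative multipliers. Then (8) has the form (3), with $O(h+k_1+k_2)$ variables and constraints and $O(h+k_1k_2)$ nonzero coefficients. The constants in these counts are absolute.

Every feasible $\lambda$ is a nonnegative multiple of a point of $\Pi$. So by (7) we have $(|\lambda|,\Psi_{g_i}\lambda)\in E(g_i)$. It follows that every feasible $(x,y)$ has $\pi_i(x,y)\in E(g_i)$ for all $i$, that is, $y\ge f(x)$.

Conversely, the feasible points $(x,y)$ form a convex set. It therefore suffices to show that every corner and end point $p$ of $f$ is feasible. By Lemma 3(b) there are four possibilities.

1. *An ordinary corner of stage $l$.* By (7) there is a $\lambda'\in\Pi$ with $\Psi_{g_l}\lambda'=(s_l(p),v_l(p))$. Take $\lambda=\delta_2^{2l}\lambda'$. The vector in constraint $l$ is then zero. For $i\ne l$ apply Lemma 6 with $\xi=(1,\Psi_{g_i}\lambda')$, which is bounded independently of $\delta_2$.
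2. *A junction of stages $l$ and $l+1$.* Take $\lambda=0$. Constraints $l$ and $l+1$ hold by the definition of $K_i^+$. For $i<l$ use Lemma 6(a) at stage $l$, and for $i>l+1$ use Lemma 6(b) at stage $l+1$, both with $\xi=0$.
3. *The bottom of the last stage.* Take $\lambda=0$. The last constraint holds by the definition of $K_i$, and the others by Lemma 6(a).
4. *An end point.* Take $\lambda=0$. The first constraint holds by the definition of $K_1^+$, and the others by Lemma 6(b).

Hence the value of (8) is $f(x)$ for all $x\in[-1,2]$. There are finitely many choices of indices, so $\delta_1$ and then $\delta_2$ can be chosen to work for all of them. □
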